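# Sharp error bounds for multiobjective optimization without strong convexity and exact convergence rates of multiobjective proximal gradient methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds explain why first-order methods converge linearly on least squares, lasso and logistic regression problems that are not strongly convex. For the distance to a Pareto set, sharp bounds have been available only for piecewise linear or strongly convex objectives. In this paper, we determine them for a class that contains all convex piecewise linear-quadratic objectives, Luo–Tseng-type objectives and convex polynomials. The exponents are governed by one integer $\sigma$, which we call the depth and which is at most the number of objectives.

In the quadratic case, the standard merit function bounds the $(\sigma+1)$-th power of the distance to the weakly Pareto optimal set, and the proximal gradient residual bounds its $\sigma$-th power. Multiobjective proximal gradient methods converge linearly if $\sigma\le1$. Otherwise, the merit function decreases at rate $k^{-2^\sigma/(2^\sigma-2)}$ and the iterates converge at rate $k^{-1/(2^\sigma-2)}$. We show that these exponents are attained for every choice of the data matrices, and that no method with sufficient descent has a better worst case for the merit function. In particular, linear convergence fails for two least squares objectives, which disproves a published Polyak–Łojasiewicz inequality.

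## 1 Introduction

In multiobjective optimization, several conflicting criteria are minimized over a common feasible set. We study the problem

$$\min\ F(x)\quad\text{s.t.}\quad x\in S,\tag{1}$$

where $S\subseteq\mathbf R^n$ is closed and convex, and $F=(F_1,\dots,F_m)^\top$ has convex components $F_i\colon S\to\mathbf R$. A point $x\in S$ is *weakly Pareto optimal* if no $y\in S$ satisfies $F_i(y)<F_i(x)$ for all $i$. We write $X^*$ for the set of these points and assume that it is nonempty. It is the zero set of the nonnegative merit function

$$w(x):=\sup_{y\in S}\min_{i}\{F_i(x)-F_i(y)\}.\tag{2}$$

Tanabe [18] used $w$ to analyze the multiobjective proximal gradient methods of [19]; see also [20, 21]. He obtained $w(x^k)=O(1/k)$ for convex problems. Under strong convexity, he proved the error bound $\operatorname{dist}(x,X^*)^2\le Cw(x)$ and linear convergence. When $m=1$, the theory of Hoffman [10], Luo and Tseng [15] and W. Li [13] removes strong convexity from these two conclusions for most structured problems used in practice. We ask what takes the place of that theory when $m\ge2$.

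Linear error bounds are known for linear and piecewise linear multiobjective problems [5, 14, 24], and Han [8] studies such bounds through directional derivatives. Quadratic bounds are known under strong convexity [6, 21]. Beyond these cases, subanalytic geometry gives Hölder bounds with unspecified exponents [4], and general polynomial estimates have exponents that deteriorate with the dimension [12]. Explicit exponents are also known for convex inequality systems and piecewise convex polynomials [2, 11, 23]. Those results concern one fixed convex set, whereas $X^*$ is a usually nonconvex union of solution sets over all weights.

On the algorithmic side, linear convergence is derived from a multiobjective Polyak–Łojasiewicz (PL) inequality [3, 20]. This inequality is asserted in [20, Proposition 4.1(ii)] for objectives $h_i(A_ix)$ with strongly convex $h_i$, as the scalar theory would suggest. We will see that the assertion is false.

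In this paper, we give the exact answer for objectives that are piecewise of the form $h_i(A_ix)+b_i^\top x$, with $h_i$ uniformly convex of order $p\ge2$. The *depth* $\sigma\le m$ counts how often the common kernel of the matrices $A_i$ can shrink as objectives are added. Put

$$\alpha:=\sigma(p-1),\qquad q:=p^\sigma .\tag{3}$$

Let $u_\ell$ be the regularized merit function and $T_\ell$ the proximal gradient map, both recalled in Sect. 2. For $\sigma\ge1$, we prove on every bounded set that

$$\operatorname{dist}(x,X^*)^{\alpha+1}\le Cw(x),\qquad \operatorname{dist}(x,X^*)^{\alpha}\le C\|T_\ell(x)-x\|,\qquad w(x)^{2-2/q}\le Cu_\ell(x).$$

Proximal gradient methods then converge linearly if $q=2$, and satisfy $w(x^k)=O(k^{-q/(q-2)})$ otherwise. All these exponents are optimal. Thus, for $m$ least squares objectives, the Luo–Tseng bound holds with the exact exponent $1/m$ in any dimension, while the exact rate of the iterates is $k^{-1/(2^m-2)}$ for $m\ge2$.

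Our proof splits a weight vector into at most $m$ layers and compares the weighted sums obtained by truncating it. It uses the conformal decompositions of Rockafellar [16], in the way familiar from proximity theorems [9]. Ordering weights by size is reminiscent of layered least squares [22]. The lower bounds are built on the chain $x_j^p-x_{j-1}$, a known example for inequality systems [2, Example 3.1].

The paper is organized as follows. Sect. 2 introduces the problem class and the depth. We prove the error bounds in Sect. 3 and the convergence rates in Sect. 4. Sect. 5 shows that both are sharp, and Sect. 6 contains concluding remarks.

## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, and inequalities between vectors are componentwise. We write $\Delta$ for the unit simplex in $\mathbf R^m$, and $F_\lambda:=\sum_i\lambda_iF_i$. Every minimizer of $F_\lambda$ on $S$ with $0\ne\lambda\ge0$ belongs to $X^*$. The letters $c$ and $C$ denote positive constants that may change from line to line.

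The following assumption is in force throughout.

**Assumption 2.1.** *Let $p\ge2$. The set $S$ is the union of a finite family $\mathcal P$ of polyhedra, and*

$$F_i(x)=h_{i,P}(A_{i,P}x)+b_{i,P}^\top x\quad\text{for all }x\in P,\ P\in\mathcal P .$$

*On every bounded convex subset of $A_{i,P}P$, the function $h=h_{i,P}$ is Lipschitz continuous and satisfies, for some $\mu>0$,*

$$h\Big(\frac{z+z'}2\Big)\le\frac{h(z)+h(z')}2-\mu\|z-z'\|^p.\tag{4}$$

Under this assumption, $F$ is Lipschitz continuous on bounded subsets of $S$, and $X^*$ is closed. Moreover, $w$ is bounded on bounded sets, since $w(x)\le\max_i\{F_i(x)-F_i(x^*)\}$ for any $x^*\in X^*$.

**Example 2.1.** With $p=2$, the assumption covers all convex piecewise linear-quadratic functions, such as the lasso, elastic net, Huber and hinge objectives. It also covers $h_i(A_ix)+g_i(x)$, where $h_i$ is finite and strongly convex on bounded sets and $g_i$ is polyhedral. Sparse logistic regression is of this type.

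It further covers every convex polynomial $f$ of degree at most $p$. Indeed, the directions of the lines on which $f$ is affine form a subspace, and $f(x)=f(Ax)+b^\top x$, where $A$ is the projection onto its orthogonal complement [17, Theorem 8.8]. For $z,v$ in this complement with $\|v\|=1$, the polynomial $\varphi(t):=f(z+tv)+f(z-tv)-2f(z)$ is nonzero, and it is nonnegative and nondecreasing for $t\ge0$. When $z$ ranges over a compact set, its coefficient vector stays away from zero. By the equivalence of norms on polynomials of bounded degree, $\varphi(t)=\max_{0\le s\le1}|\varphi(st)|\ge c\min\{1,t^p\}$. This gives (4).

**Definition 2.1.** *For $I\subseteq\{1,\dots,m\}$, let*

$$N(I):=\prod_{P\in\mathcal P}\ \bigcap_{i\in I}\ker A_{i,P},$$

*where an empty intersection is $\mathbf R^n$. The* depth $\sigma$ *is the largest number of indices $j$ with $N(I_j)\neq N(I_{j-1})$ in a chain $\emptyset=I_0\subseteq I_1\subseteq\cdots\subseteq\{1,\dots,m\}$.*

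We always have $\sigma\le m$. If $A_{i,P}=A_i$ does not depend on $P$, then $\sigma\le\min\{m,n\}$, and $\sigma\le1$ exactly when all nonzero $A_i$ have the same kernel. This includes multiresponse regression with a common design, the trade-off between $\|Ax-z\|^2$ and $\|x\|_1$, and mean–variance problems. From now on, $\alpha$ and $q$ are given by (3).

Next, write $F_i=f_i+g_i$. Here $f_i$ is convex and differentiable on $\mathbf R^n$, $\nabla f_i$ is $L$-Lipschitz continuous on $S$, and $g_i\colon S\to\mathbf R$ is convex. The choice $f_i=0$ is allowed. For $\ell>0$, the regularized merit function of [18] is

$$u_\ell(x):=\max_{y\in S}\min_i\Big\{\nabla f_i(x)^\top(x-y)+g_i(x)-g_i(y)-\frac\ell2\|x-y\|^2\Big\}.\tag{5}$$

The maximand is jointly continuous, $\ell$-strongly concave in $y$, and zero at $y=x$. Hence the maximizer $T_\ell(x)$ is unique and continuous in $x$, and

$$u_\ell(x)\ge\frac\ell2\|T_\ell(x)-x\|^2.\tag{6}$$

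One notion of approximate optimality will serve for all our bounds.

**Definition 2.2.** *Let $\varepsilon,\eta\ge0$. A point $x\in S$ is* $(\varepsilon,\eta)$-optimal *if*

$$\min_i\{F_i(x)-F_i(y)\}\le\varepsilon+\eta\|x-y\|\quad\text{for all }y\in S.$$

By the theorem of the alternative for convex inequalities [17, Theorem 21.1], such a point has a weight $\lambda\in\Delta$ with

$$F_\lambda(x)-F_\lambda(y)\le\varepsilon+\eta\|x-y\|\quad\text{for all }y\in S.\tag{7}$$

**Lemma 2.1.** *Let $x\in S$ and $u:=u_\ell(x)$. The following statements hold.*

1. *The point $x$ is $(w(x),0)$-optimal.*
2. *The point $x$ is $(2u,\sqrt{2\ell u})$-optimal.*
3. *The point $T_\ell(x)$ is $(0,(\ell+L)\|T_\ell(x)-x\|)$-optimal.*

*Proof.* 1. This is the definition of $w$.

2. The function $\phi(y):=\min_i\{F_i(x)-F_i(y)\}$ is concave and vanishes at $x$. The convexity of $f_i$ gives $\phi(y)\le u+\frac\ell2\|x-y\|^2$. Therefore, with $t:=\|x-y\|$,

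$$s\phi(y)\le\phi(x+s(y-x))\le u+\frac\ell2s^2t^2\quad\text{for all }s\in(0,1].$$

If $\ell t^2\le2u$, then $s=1$ yields $\phi(y)\le2u$. Otherwise, we take $s=\sqrt{2u/\ell}/t$, or let $s\searrow0$ if $u=0$, and get $\phi(y)\le\sqrt{2\ell u}\,t$.

3. Put $z:=T_\ell(x)$, $\psi_i(y):=\nabla f_i(x)^\top(y-x)+g_i(y)-g_i(x)$ and $\psi:=\max_i\psi_i$. The optimality condition of (5) gives $\psi(z)-\psi(y)\le\ell\|z-x\|\|z-y\|$ for $y\in S$. For an index $i$ with $\psi_i(y)=\psi(y)$, we obtain

$$F_i(z)-F_i(y)\le\psi_i(z)-\psi_i(y)+(\nabla f_i(z)-\nabla f_i(x))^\top(z-y)\le(\ell+L)\|z-x\|\|z-y\|.\qquad\square$$

We close this section with a classical decomposition; see [16].

**Lemma 2.2.** *Let $\mathcal A\subset\mathbf R^n$ be finite. There is a finite set $E$ of vectors of unit $\ell_1$-norm such that every $v\ne0$ can be written as*

$$v=\sum_{j=1}^r\tau_je^j,\qquad r\le n,\quad\tau_j>0,\quad e^j\in E,$$

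*where, for all $a\in\mathcal A$ and all $j$, the number $a^\top e^j$ is zero or has the same sign as $a^\top v$.*

*Proof.* The vectors that satisfy this sign condition for a given $v$ form a polyhedral cone containing $v$. Only finitely many such cones occur. We collect their normalized generators in $E$ and apply Carathéodory's theorem. $\square$

## 3 Error bounds without strong convexity

Fix a bounded set $K\subseteq S$ and a compact box $B$ that contains all points within distance one of $K$. The constants in this section do not depend on the point $x$ or on the weight $\lambda$.

### 3.1 Uniform growth of weighted sums

Let $\mathcal A$ consist of the coordinate vectors, the rows of all $A_{i,P}$, and the normals of the inequalities that define the polyhedra in $\mathcal P$. Let $E$ be given by Lemma 2.2. For $\lambda\ge0$, $P\in\mathcal P$ and $e\in E$, define

$$\kappa_{P,e}(\lambda):=\sum_i\lambda_i\|A_{i,P}e\|^p,\qquad\theta_{P,e}(\lambda):=\sum_i\lambda_ib_{i,P}^\top e.$$

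Both are linear in $\lambda$. Let $\kappa(\lambda)$ be the smallest positive number among the $\kappa_{P,e}(\lambda)$, with the value $\infty$ if there is none, and define $\theta(\lambda)$ in the same way. Finally, let $Y(\lambda)$ be the set of minimizers of $F_\lambda$ on $S\cap B$.

The next lemma is a scalar error bound in which the dependence on the weights is explicit.

**Lemma 3.1.** *There is $C>0$ such that, for all $\lambda\ge0$ and $x\in S\cap B$,*

$$\operatorname{dist}(x,Y(\lambda))\le C\left[\Big(\frac\Gamma{\kappa(\lambda)}\Big)^{1/p}+\frac\Gamma{\theta(\lambda)}\right],\qquad\Gamma:=F_\lambda(x)-\min_{S\cap B}F_\lambda.\tag{8}$$

*Proof.* Take $P\in\mathcal P$ containing $x$, and let $y$ be a minimizer of $F_\lambda$ on $P\cap B$ that is nearest to $x$. We first bound $\|x-y\|$. If $x\neq y$, write $x-y=\sum_j\tau_je^j$ as in Lemma 2.2. By the sign condition, adding any subfamily of the terms $\tau_je^j$ to $y$ gives a point of $P\cap B$.

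Suppose that $\kappa_{P,e^j}(\lambda)>0$. The sign condition on the rows gives $\|A_{i,P}(x-y)\|\ge\tau_j\|A_{i,P}e^j\|$. Since $F_\lambda(y)\le F_\lambda((x+y)/2)$, it follows from (4) that

$$\Gamma\ge F_\lambda(x)-F_\lambda(y)\ge2\mu\sum_i\lambda_i\|A_{i,P}(x-y)\|^p\ge2\mu\tau_j^p\kappa(\lambda).$$

Suppose instead that $\kappa_{P,e^j}(\lambda)=0$. Then $F_\lambda$ is affine along $e^j$ in $P$, with slope $\theta_{P,e^j}(\lambda)$. The point $y+\tau_je^j$ lies in $P\cap B$ and is strictly closer to $x$ than $y$, so it is not a minimizer. Hence the slope is positive, and

$$\Gamma\ge F_\lambda(x)-F_\lambda(x-\tau_je^j)\ge\tau_j\theta(\lambda).$$

As $\|x-y\|\le\sum_j\tau_j$, the right-hand side of (8) bounds $\|x-y\|$ for a suitable $C$.

If $y\notin Y(\lambda)$, then $F_\lambda<F_\lambda(y)$ on the segment from $y$ to a point of $Y(\lambda)$, except at $y$ itself. Some $P'\in\mathcal P$ contains such points arbitrarily close to $y$. Thus $y\in P'$, and the minimum of $F_\lambda$ on $P'\cap B$ is strictly smaller than on $P\cap B$. We repeat the argument from $y$ in $P'$; the gap is still at most $\Gamma$. No polyhedron is used twice, so we reach $Y(\lambda)$ after at most $|\mathcal P|$ moves. $\square$

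### 3.2 The main estimate

The bound (8) degenerates when $\kappa(\lambda)$ or $\theta(\lambda)$ is small. We overcome this by discarding the small layers of $\lambda$.

**Theorem 3.1.** *There is $c>0$ such that every $(\varepsilon,\eta)$-optimal point $x\in K\setminus X^*$ satisfies at least one of the inequalities*

$$\varepsilon\ge c\max\{\operatorname{dist}(x,X^*)^{\alpha+1},\,w(x)\},\qquad\eta\ge c\max\{\operatorname{dist}(x,X^*)^{\alpha},\,w(x)^{1-1/q}\}.$$

*Proof.* Put $\delta:=\min\{1,\operatorname{dist}(x,X^*)\}>0$ and $\omega:=\min\{1,w(x)\}>0$. The distance and $w$ are bounded on $K$, so we may replace them by $\delta$ and $\omega$. Let $\lambda\in\Delta$ satisfy (7).

*Step 1: layers of the weight.* Apply Lemma 2.2 in $\mathbf R^m$ to the coordinate vectors and the coefficient vectors of all the forms $\theta_{P,e}$. We obtain

$$\lambda=\sum_{j=1}^r\tau_j\nu^j,\qquad r\le m,\qquad\tau_1\ge\dots\ge\tau_r>\tau_{r+1}:=0,$$

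where the $\nu^j$ belong to a fixed finite subset of $\Delta$. In particular, $\sum_j\tau_j=1$ and $\tau_1\ge1/m$.

Let $\lambda^j:=\sum_{l\le j}\tau_l\nu^l$, let $I_j$ be its support, and put $I_0:=\emptyset$. We call $j$ a *drop* if $N(I_j)\ne N(I_{j-1})$. Let $\sigma_j\le\sigma$ be the number of drops in $\{1,\dots,j\}$, with $\sigma_0:=0$. Put $\hat\tau_j:=\tau_{j'}$, where $j'$ is the last drop not exceeding $j$, and $\hat\tau_j:=\infty$ if there is none. Then $\hat\tau_j\ge\tau_j$. We claim that

$$\theta(\lambda^j)\ge c\tau_j,\qquad\kappa(\lambda^j)\ge c\hat\tau_j.\tag{9}$$

If $\theta_{P,e}(\lambda^j)>0$, the sign condition shows that all $\theta_{P,e}(\nu^l)$ are nonnegative. One of them, with $l\le j$, is positive, and only finitely many values can occur. This proves the first inequality.

If $\kappa_{P,e}(\lambda^j)>0$, then $e\notin\bigcap_{i\in I_j}\ker A_{i,P}$. Hence $j'$ exists, and $N(I_j)=N(I_{j'})$ shows that $\kappa_{P,e}(\nu^l)>0$ for some $l\le j'$. This proves the second inequality.

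*Step 2: growth of the truncated sums.* Let $y^j$ be the point of $Y(\lambda^j)$ nearest to $x$, and put

$$t_j:=\|x-y^j\|,\qquad\Gamma_j:=F_{\lambda^j}(x)-F_{\lambda^j}(y^j).$$

If $t_j<1$, then $y^j$ lies in the interior of $B$. It therefore minimizes $F_{\lambda^j}$ on $S$ and belongs to $X^*$. Moreover, $\Gamma_j\ge\|\lambda^j\|_1w(x)$ in this case. Consequently,

$$t_j\ge\delta\ \text{ for all }j,\qquad\Gamma_j\ge\omega/m\ \text{ if }t_j<1.\tag{10}$$

In particular, the mean slope $s_j:=\Gamma_j/t_j$ is positive.

By (8) and (9), we have $s_j\ge c\tau_j$ or $s_j\ge c\hat\tau_jt_j^{p-1}$. When $t_j\ge1$, the latter implies the former. When $t_j<1$, the latter gives $s_j^p\ge c\hat\tau_j\Gamma_j^{p-1}$. In view of (10), one of the following cases holds:

$$\text{(a)}\ \ s_j\ge c\tau_j;\qquad\qquad\text{(b)}\ \ \hat\tau_j<\infty,\quad s_j\ge c\hat\tau_j\delta^{p-1},\quad s_j^p\ge c\hat\tau_j\omega^{p-1}.$$

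*Step 3: choice of the truncation.* Let $M>0$ be a Lipschitz constant of all $F_i$ on $S\cap B$. Since $\|\lambda-\lambda^j\|_1\le m\tau_{j+1}$, inequality (7) at $y=y^j$ gives

$$\Gamma_j\le\varepsilon+(\eta+mM\tau_{j+1})t_j.$$

Let $J$ be the first index with $mM\tau_{J+1}\le s_J/2$. It exists because $\tau_{r+1}=0$. Then $\Gamma_J\le2\varepsilon+2\eta t_J$, and so

$$\Gamma_J\le4\varepsilon\quad\text{or}\quad s_J\le4\eta.\tag{11}$$

The minimality of $J$ gives

$$\tau_{j+1}\ge cs_j\quad\text{for all }j<J.\tag{12}$$

*Step 4: counting the drops.* The numbers $\beta_k:=\max\{\delta^{k(p-1)},\omega^{1-p^{-k}}\}$ are nonincreasing in $k$, and $\beta_0=1$. We show by induction that

$$\tau_j\ge c\beta_{\sigma_{j-1}},\qquad s_j\ge c\beta_{\sigma_j}\qquad\text{for }1\le j\le J.\tag{13}$$

The first inequality follows from $\tau_1\ge1/m$ if $j=1$, and from (12) and the induction hypothesis otherwise. In case (a), it implies the second one. In case (b), we have $\sigma_{j'-1}=\sigma_j-1$, and the first inequality at $j'$ gives $\hat\tau_j\ge c\beta_{\sigma_j-1}$. Therefore,

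$$s_j\ge c\,\delta^{\sigma_j(p-1)},\qquad s_j^p\ge c\,\omega^{p-p^{1-\sigma_j}},$$

which is the second inequality. There are at most $m$ steps, so the constants are uniform.

Thus $s_J\ge c\max\{\delta^\alpha,\omega^{1-1/q}\}$ and $\Gamma_J=s_Jt_J\ge c\delta^{\alpha+1}$. We also have $\Gamma_J\ge c\omega$. This follows from (10) if $t_J<1$, and from $\Gamma_J\ge s_J$ otherwise. Combining these estimates with (11) completes the proof. $\square$

**Remark 3.1.** Suppose that the weight in (7) satisfies $\lambda_i\ge\zeta>0$ for all $i$. At a drop $j'$, some index $i$ enters the support, so $\zeta\le\lambda_i\le m\tau_{j'}$. Case (b) then gives $s_j\ge c\beta_1$, and the induction yields $s_J\ge c\beta_1$. For such points, Theorem 3.1 holds with $\sigma$ replaced by $1$ and with $c$ depending on $\zeta$.

We can now derive the bounds announced in Sect. 1.

**Theorem 3.2.** *There is $C>0$ such that the following statements hold for all $x\in K$.*

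1. $\operatorname{dist}(x,X^*)^{\alpha+1}\le Cw(x)$.
2. *If $\sigma\ge1$, then* $\operatorname{dist}(x,X^*)^\alpha\le C\|T_\ell(x)-x\|$.
3. *If $\sigma\ge1$, then* $w(x)^{2-2/q}\le Cu_\ell(x)$.

*Proof.* 1. Apply Theorem 3.1 with $(\varepsilon,\eta)=(w(x),0)$.

2. Put $t:=\|T_\ell(x)-x\|$. Theorem 3.1 on the bounded set $T_\ell(K)$ and statement 3 of Lemma 2.1 give $\operatorname{dist}(x,X^*)\le t+Ct^{1/\alpha}$. The claim follows because $\alpha\ge1$ and $t$ is bounded.

3. By statement 2 of Lemma 2.1, either $u_\ell(x)\ge cw(x)$ or $u_\ell(x)\ge cw(x)^{2-2/q}$. The first implies the second, since $2-2/q\ge1$ and $w$ is bounded on $K$. $\square$

On bounded sets, statement 1 recovers the piecewise linear error bound when $\sigma=0$. When $\sigma=1$ and $p=2$, it gives the exponent of [18, Theorem 3.5] without strong convexity.

Theorem 3.1 also gives stability for $\sigma\ge1$. If each $F_i$ is perturbed by an $\eta$-Lipschitz function, every weakly Pareto optimal point of the new problem is $(0,\eta)$-optimal for (1). Those in $K$ therefore lie within distance $C\eta^{1/\alpha}$ of $X^*$.

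## 4 Convergence rates of multiobjective proximal gradient methods

We consider sequences in $S$ that satisfy, for some $\gamma>0$ and all $i$ and $k$,

$$F_i(x^k)-F_i(x^{k+1})\ge\gamma\|x^{k+1}-x^k\|^2,\tag{14}$$

$$F_i(x^k)-F_i(x^{k+1})\ge\gamma u_\ell(x^k).\tag{15}$$

For the method $x^{k+1}=T_\ell(x^k)$ with $\ell>L/2$, the descent lemma and (6) give

$$F_i(x^k)-F_i(x^{k+1})\ge u_\ell(x^k)+\frac{\ell-L}2\|x^{k+1}-x^k\|^2\ge\min\{1,2-L/\ell\}\,u_\ell(x^k).$$

Using (6) again, we see that both conditions hold. This covers the steepest descent method of [7] with a constant step, and the proximal point method, for which $f_i=0$.

The two line search methods of [18, Algorithms 5.1 and 5.2] also satisfy (14) and (15). Their acceptance rules give a decrease of at least $ct_ku_\ell(x^k)$, and their step sizes $t_k\le1$ are bounded away from zero [18, Lemmas 5.2 and 5.3].

In this section we assume $\sigma\ge1$. Problems of depth zero can be treated as having depth one, since this only weakens Theorem 3.1. We also require bounded iterates, which is automatic if $\{x\in S\mid F(x)\le F(x^0)\}$ is bounded.

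**Theorem 4.1.** *Let $K\subseteq S$ be bounded, and let $\{x^k\}\subseteq K$ satisfy (14) and (15). Then $\{x^k\}$ converges to some $x^*\in X^*$, and*

$$\|x^k-x^*\|\le Cw(x^k)^{1/q}.\tag{16}$$

*Moreover, the following statements hold.*

1. *If $q=2$, then $w(x^{k+1})\le(1-c)w(x^k)$ for all $k$.*
2. *If $q>2$, then for all $k\ge1$,*
$$w(x^k)\le Ck^{-q/(q-2)},\qquad\|x^k-x^*\|\le Ck^{-1/(q-2)}.$$
3. $\operatorname{dist}(x^k,X^*)=O(w(x^k)^{1/p})$.

*The constants in (16) and in statements 1 and 2 depend only on the problem, $K$, $\ell$ and $\gamma$. The constant in statement 3 may depend on the sequence.*

*Proof.* Write $w_k:=w(x^k)$. If some $w_k$ vanishes, then (14) makes the sequence constant from that index on. It is thus enough to consider positive values. If all objectives decrease by at least some amount, then so does $w$. Hence (14), (15) and Theorem 3.2 give

$$w_k-w_{k+1}\ge\gamma\|x^{k+1}-x^k\|^2,\qquad w_k-w_{k+1}\ge cw_k^{2-2/q}.\tag{17}$$

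For $q=2$, this proves statement 1. For $q>2$, put $\beta:=1-2/q$. By convexity,

$$w_{k+1}^{-\beta}-w_k^{-\beta}\ge\beta w_k^{-\beta-1}(w_k-w_{k+1})\ge c\beta,$$

so $w_k\le Ck^{-1/\beta}$.

Next, we use the finite length argument known from scalar optimization [1]. From (17) and the concavity of $t\mapsto t^{1/q}$,

$$\|x^{k+1}-x^k\|\le C\frac{w_k-w_{k+1}}{w_k^{1-1/q}}\le Cq\big(w_k^{1/q}-w_{k+1}^{1/q}\big).$$

Summing proves convergence and (16), and completes statement 2. The limit belongs to $X^*$ by statement 1 of Theorem 3.2.

For statement 3, let $\lambda^k\in\Delta$ satisfy (7) at $x^k$ with $(\varepsilon,\eta)=(w_k,0)$. Suppose that $\operatorname{dist}(x^k,X^*)^p/w_k\to\infty$ along a subsequence, on which we may assume $\lambda^k\to\bar\lambda$. Passing to the limit in (7) shows that $x^*$ minimizes $F_{\bar\lambda}$ on $S$, so $Y(\bar\lambda)\subseteq X^*$. Eventually $\lambda^k\ge\bar\lambda/2$. Since $F(x^k)\ge F(x^*)$, we get

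$$F_{\bar\lambda}(x^k)-F_{\bar\lambda}(x^*)\le2\{F_{\lambda^k}(x^k)-F_{\lambda^k}(x^*)\}\le2w_k.$$

Lemma 3.1 with the fixed weight $\bar\lambda$ now gives $\operatorname{dist}(x^k,X^*)=O(w_k^{1/p})$, a contradiction. $\square$

The next result shows that the depth matters only if the limit is supported by a weight that omits some objective.

**Corollary 4.1.** *In Theorem 4.1, suppose that every $\lambda\in\Delta$ for which $x^*$ minimizes $F_\lambda$ on $S$ has positive components. Then, for large $k$, the conclusions hold with $q$ replaced by $p$ and with constants depending on the sequence. In particular, the convergence is linear if $p=2$.*

*Proof.* By (15), $u_\ell(x^k)\to0$. Consider the weights given by (7) and statement 2 of Lemma 2.1 at $x^k$. For each accumulation point $\lambda$ of these weights, $x^*$ minimizes $F_\lambda$. Hence their components are eventually bounded away from zero. Remark 3.1 gives $w(x^k)^{2-2/p}\le Cu_\ell(x^k)$ for large $k$, and the preceding proof applies. $\square$

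## 5 Sharpness of the exponents

### 5.1 A family of model problems

Let $1\le\sigma\le m$ and $p\ge2$. Let $S\subseteq\mathbf R^\sigma$ be a polyhedron with $0$ in its interior, bounded if $p>2$. Define

$$F_j(x):=\begin{cases}|x_j|^p-x_{j-1}+Q_j(x_1,\dots,x_{j-1}),&1\le j\le\sigma,\\ x_\sigma+Q_j(x),&\sigma<j\le m,\end{cases}\tag{18}$$

where $x_0:=0$, $Q_1:=0$, and the other $Q_j$ are arbitrary positive semidefinite quadratic forms. We take $f_j=F_j$ and $g_j=0$. Assumption 2.1 holds with one polyhedron. The common kernel of the first $j\le\sigma$ objectives is $\{x\mid x_1=\dots=x_j=0\}$, so the depth is $\sigma$.

**Example 5.1.** Up to additive constants, the unconstrained least squares objectives

$$F_1(x)=x_1^2,\qquad F_j(x)=x_j^2+(1-x_{j-1}/2)^2\quad(2\le j\le m)$$

have the form (18), with $p=2$ and $\sigma=m$.

Choose $\rho>0$ such that $U:=[0,\rho]^\sigma\subseteq S$, $2p\rho^{p-1}\le1$, and $\|\nabla Q_j\|_1\le1/2$ on $U$. Put $\pi(x):=\prod_{j=1}^\sigma x_j^{p-1}$.

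**Lemma 5.1.** *Let $x\in U$, $y\in S$ and $v:=x-y$. The following statements hold for (18).*

1. *If $\nabla F_j(x)^\top v>0$ for all $j$, and in particular if $F(y)<F(x)$, then $x>0$, $v_1>0$ and*
$$v_{j-1}\le2p\,x_j^{p-1}v_j\le v_j\quad(2\le j\le\sigma).$$
2. *We have $\min_j\nabla F_j(x)^\top v\le C\pi(x)\|v\|$, $u_\ell(x)\le C\pi(x)^2$ and $w(x)\le C\pi(x)x_\sigma$.*
3. *We have $x\in X^*$ if and only if $\pi(x)=0$. If $x_{j-1}\ge x_j^p$ for $2\le j\le\sigma$, then $w(x)\ge3^{1-\sigma}\pi(x)x_\sigma$.*

*Proof.* 1. For $j=1$, the hypothesis reads $px_1^{p-1}v_1>0$. If $0<v_1\le\dots\le v_{j-1}$, then $\nabla Q_j(x)^\top v\le v_{j-1}/2$. Hence $0<px_j^{p-1}v_j-v_{j-1}/2$, which continues the induction.

2. If the minimum is positive, statement 1 bounds it by $px_1^{p-1}v_1\le(2p)^\sigma\pi(x)v_\sigma$. The bound on $u_\ell$ then follows from (5). The bound on $w$ is clear for $\sigma=1$. If $\sigma\ge2$ and $F(y)<F(x)$, the convexity of $Q_\sigma$ gives

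$$0<F_\sigma(x)-F_\sigma(y)\le x_\sigma^p-v_{\sigma-1}/2.$$

Therefore, $F_1(x)-F_1(y)\le px_1^{p-1}v_1\le Cv_{\sigma-1}\prod_{j<\sigma}x_j^{p-1}\le C\pi(x)x_\sigma$.

3. If $\pi(x)=0$, statement 1 shows that $x\in X^*$. Let $x>0$, and choose $y=x-v$ with

$$v_\sigma:=t>0,\qquad v_{j-1}:=\tfrac13x_j^{p-1}v_j.$$

We have $v\le x$ for small $t$, and also for $t=x_\sigma$ under the additional hypothesis. Then $y\in U$ and $x_j^p-y_j^p\ge x_j^{p-1}v_j$. The difference $F_j(x)-F_j(y)$ is thus at least $x_1^{p-1}v_1$ for $j=1$, at least $3v_{j-1}-\frac32v_{j-1}$ for $2\le j\le\sigma$, and at least $v_\sigma/2$ for $j>\sigma$. The first of these bounds is the smallest, so $w(x)\ge x_1^{p-1}v_1=3^{1-\sigma}\pi(x)t$. $\square$

For $0<t\le\rho$, define $z(t)\in U$ by $z_\sigma:=t$ and $z_{j-1}:=2z_j^p$. Since $\sum_j(p-1)p^{\sigma-j}=q-1$, there is a constant $C_0$ with

$$\pi(z(t))=C_0t^{q-1}.\tag{19}$$

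**Theorem 5.1.** *For problem (18) and $K=U$, none of the three exponents in Theorem 3.2 can be decreased.*

*Proof.* At $x=(t,\dots,t)$ with small $t>0$, Lemma 5.1 and (6) give

$$\operatorname{dist}(x,X^*)=t,\qquad w(x)\le Ct^{\alpha+1},\qquad\|T_\ell(x)-x\|\le Ct^\alpha.$$

At $x=z(t)$, Lemma 5.1 and (19) give $w(x)\ge ct^q$ and $u_\ell(x)\le Ct^{2q-2}$. Letting $t\searrow0$ proves the claim. $\square$

**Remark 5.1.** For Example 5.1 with $m=2$, we have $u_\ell(z(t))/w(z(t))\to0$. This contradicts [20, Proposition 4.1(ii)]. The proof given there uses a separate comparison point for each objective and then replaces these points by a common one. Theorem 3.2 shows that the asserted inequality does hold on bounded sets when the depth is one.

### 5.2 Lower bounds on the convergence rates

The first statement below applies to every method that guarantees (14), whatever information it uses. The second shows that a single run of the proximal gradient method attains all three rates of Theorem 4.1.

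**Theorem 5.2.** *Consider problem (18) with $q>2$, and let $\gamma>0$.*

1. *There is $c>0$ with the following property. For each $k\ge1$, there is $x^0\in U$ such that every sequence in $S$ that starts at $x^0$ and satisfies (14) has*
$$w(x^k)\ge ck^{-q/(q-2)}.$$
2. *Let $T\colon S\to S$ be a continuous map whose orbits satisfy (14) and (15). Then there is $x^0\in U$ such that the orbit $x^{k+1}=T(x^k)$ converges to $0$ and, for all large $k$,*
$$\|x^k\|\ge ck^{-\frac1{q-2}},\qquad w(x^k)\ge ck^{-\frac q{q-2}},\qquad\operatorname{dist}(x^k,X^*)\ge ck^{-\frac q{p(q-2)}}.$$

*Proof.* Consider a step from $x\in U$ to $x'\ne x$ that satisfies (14). By convexity, $\gamma\|x-x'\|^2\le\min_j\nabla F_j(x)^\top(x-x')$. Lemma 5.1 then gives

$$x'\le x,\qquad\|x-x'\|\le C_1\pi(x).\tag{20}$$

These inequalities are trivial if $x'=x$. On $U':=[0,\rho']^\sigma$, we have $\pi(x)\le(\rho')^{\alpha-1}\min_jx_j$, and $q>2$ implies $\alpha>1$. We can thus fix $\rho'\le\rho$ so that

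$$x/2\le x'\le x\quad\text{whenever }x\in U'.\tag{21}$$

In particular, sequences that start in $U'$ stay there.

1. Let $x^0:=z(t)$ with $t:=c_1k^{-1/(q-2)}$, where $0<c_1\le\rho'$ and $C_0C_1c_1^{q-2}\le1/2$. By (19) and (20), each step has length at most $C_0C_1t^{q-1}$. Hence $x_\sigma^k\ge t/2$.

For $2\le j\le\sigma$, we have $Q_j(x^0)\le x^0_{j-1}/2$, and so $F_j(x^k)\le F_j(x^0)\le0$. Since $Q_j\ge0$, this gives $x_{j-1}^k\ge(x_j^k)^p$. Statement 3 of Lemma 5.1 now yields $w(x^k)\ge3^{1-\sigma}(t/2)^q$.

2. By Theorem 4.1 with $K=U'$, the iterates $T^k$ converge uniformly on $U'$. Their limit $T^\infty$ is continuous and takes values in $\{x\in U'\mid\pi(x)=0\}$. By (20), it fixes this set pointwise.

Let $\Sigma:=\{x\ge0\mid\sum_jx_j=\rho'\}$. We claim that $T^\infty(x^0)=0$ for some $x^0\in\Sigma$. This is clear if $\sigma=1$. If $\sigma\ge2$ and there were no such point, the map

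$$x\mapsto\rho'\,T^\infty(x)/\|T^\infty(x)\|_1$$

would be a continuous retraction of the simplex $\Sigma$ onto its relative boundary. This contradicts Brouwer's theorem.

The point $x^0$ is not fixed, so $x^0>0$, and (21) gives $x^k>0$ for all $k$. The orbit is therefore not eventually constant, and (14) implies $F(0)<F(x^k)$. Statement 1 of Lemma 5.1 with $y=0$ gives

$$x_{j-1}^k\le2p(x_j^k)^p\le x_j^k.$$

Writing $\xi_k:=x_\sigma^k$, we obtain $\pi(x^k)\le C\xi_k^{q-1}$. From (20) and (21), it follows that

$$\xi_{k+1}^{2-q}-\xi_k^{2-q}\le(q-2)\,\xi_{k+1}^{1-q}(\xi_k-\xi_{k+1})\le C.$$

Thus $\|x^k\|\ge\xi_k\ge ck^{-1/(q-2)}$, and (16) gives the bound on $w(x^k)$. Finally, for large $k$, we have $\operatorname{dist}(x^k,X^*)=x_1^k$, while $w(x^k)\le F_1(x^k)=(x_1^k)^p$. $\square$

**Remark 5.2.** Slow convergence can occur on an open set of starting points. Consider Example 5.1 with $m\ge2$ and $\ell>2$, and let $\bar x$ be the starting point given by Theorem 5.2 for $T_\ell$. Add the polyhedral term $g(x):=M\sum_l\max\{x_l-\bar x_l,0\}$ to every objective. The orbit of $\bar x$ does not change, because it stays in $\{x\mid x\le\bar x\}$, where $g$ attains its minimum.

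Now take any bounded open set of points with $(\ell-2)x>\ell\bar x$. For large $M$, its points satisfy

$$\ell(x-\bar x)-\nabla f_j(x)\in[0,M]^m=\partial g(\bar x)\quad\text{for all }j.$$

The optimality condition of (5) then shows that all of them are mapped to $\bar x$ in one step.

### 5.3 Arbitrary data matrices

Finally, we show that the depth determines the worst case for every family of matrices, and not only for selected examples.

**Theorem 5.3.** *Let $A_1,\dots,A_m$ be any matrices with $n$ columns and depth $\sigma\ge1$. There are vectors $b_i$ and a subspace $S$ such that the objectives*

$$F_i(x)=\|A_ix\|^2+b_i^\top x$$

*attain all exponents of Theorem 3.2 with $p=2$. If $\sigma\ge2$, they also satisfy the lower bounds of Theorem 5.2.*

*Consequently, the bounded runs of the proximal gradient method converge linearly for all linear terms and all polyhedral feasible sets if and only if the nonzero matrices $A_i$ have the same kernel.*

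*Proof.* Choose one suitable index from each strict step of a chain that realizes the depth. After renumbering, the subspaces $N_j:=\bigcap_{i\le j}\ker A_i$, $0\le j\le\sigma$, decrease strictly. Take $v^j\in N_{j-1}$ with $\|A_jv^j\|=1$.

For $j=2,\dots,\sigma$ in turn, replace each $v^l$ with $l<j$ by

$$v^l-\big((A_jv^l)^\top A_jv^j\big)v^j.$$

This makes $A_jv^l$ orthogonal to $A_jv^j$ and does not change $A_iv^l$ for $i<j$. The resulting vectors are linearly independent, and

$$\Big\|A_j\sum_lx_lv^l\Big\|^2=x_j^2+Q_j(x_1,\dots,x_{j-1})\quad(1\le j\le\sigma),$$

with positive semidefinite forms $Q_j$.

Let $S$ be the span of the $v^l$, and choose the $b_i$ so that the linear terms in these coordinates are those of (18). The problem is then (18) with another Euclidean norm on $\mathbf R^\sigma$. This affects only the constants in the proofs of Theorems 5.1 and 5.2. The last assertion follows from Theorem 4.1 when $\sigma\le1$, and from Theorem 5.2 when $\sigma\ge2$. $\square$

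## 6 Conclusion

We determined the sharp error bounds for the weakly Pareto optimal set of structured convex problems, together with the exact worst-case rates of multiobjective proximal gradient methods. Each additional level of depth adds $p-1$ to the exponents of the distance bounds and multiplies the parameter $q$ of the rates by $p$. For $p=2$, the scalar theory of linear convergence carries over at depth one. At any larger depth it fails in the worst case for every method with sufficient descent in all objectives.

Our bounds hold on bounded sets, and their constants depend on the data, as Hoffman's constant does. We have not estimated these constants. It also remains open whether linear convergence holds for almost every starting point of an unconstrained quadratic problem; Remark 5.2 shows that it does not once polyhedral terms are present.

## References

Statement numbers in [2] and [20] refer to the arXiv versions.

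[1] Attouch, H., Bolte, J. and Svaiter, B. F.: Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming*, Vol. 137 (2013), 91–129.

[2] Borwein, J. M., Li, G. and Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, *SIAM Journal on Optimization*, Vol. 24 (2014), 498–527; arXiv:1304.7965.

[3] Chen, J. and Yang, X.: Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions, arXiv:2606.26792, 2026.

[4] Chen, L., Xiao, Q., Fukuda, E. H., Chen, X., Yuan, K. and Chen, T.: Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance, arXiv:2504.02854, 2025.

[5] Deng, S. and Yang, X. Q.: Weak sharp minima in multicriteria linear programming, *SIAM Journal on Optimization*, Vol. 15 (2004), 456–460.

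[6] Dutta, J., Kesarwani, P. and Gupta, S.: Gap functions and error bounds for nonsmooth convex vector optimization problem, *Optimization*, Vol. 66 (2017), 1807–1836.

[7] Fliege, J. and Svaiter, B. F.: Steepest descent methods for multicriteria optimization, *Mathematical Methods of Operations Research*, Vol. 51 (2000), 479–494.

[8] Han, Y.: Directional derivatives and error bounds of merit functions in vector optimization, arXiv:2607.18781, 2026.

[9] Hochbaum, D. S. and Shanthikumar, J. G.: Convex separable optimization is not much harder than linear optimization, *Journal of the ACM*, Vol. 37 (1990), 843–862.

[10] Hoffman, A. J.: On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, Vol. 49 (1952), 263–265.

[11] Li, G.: Global error bounds for piecewise convex polynomials, *Mathematical Programming*, Vol. 137 (2013), 37–64.

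[12] Li, G., Mordukhovich, B. S., Nghia, T. T. A. and Pham, T. S.: Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates, *Mathematical Programming*, Vol. 168 (2018), 313–346.

[13] Li, W.: Error bounds for piecewise convex quadratic programs and applications, *SIAM Journal on Control and Optimization*, Vol. 33 (1995), 1510–1529.

[14] Liu, C. G., Ng, K. F. and Yang, W. H.: Merit functions in vector optimization, *Mathematical Programming*, Vol. 119 (2009), 215–237.

[15] Luo, Z.-Q. and Tseng, P.: On the linear convergence of descent methods for convex essentially smooth minimization, *SIAM Journal on Control and Optimization*, Vol. 30 (1992), 408–425.

[16] Rockafellar, R. T.: The elementary vectors of a subspace of $\mathbf R^N$, in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, 104–127.

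[17] Rockafellar, R. T.: *Convex Analysis*, Princeton University Press, 1970.

[18] Tanabe, H.: *Merit functions for multiobjective optimization and convergence rates analysis of multiobjective proximal gradient methods*, Master's thesis, Kyoto University, 2019.

[19] Tanabe, H., Fukuda, E. H. and Yamashita, N.: Proximal gradient methods for multiobjective optimization and their applications, *Computational Optimization and Applications*, Vol. 72 (2019), 339–361.

[20] Tanabe, H., Fukuda, E. H. and Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method, *Optimization Letters*, Vol. 17 (2023), 333–350; arXiv:2010.08217.

[21] Tanabe, H., Fukuda, E. H. and Yamashita, N.: New merit functions for multiobjective optimization and their properties, *Optimization*, Vol. 73 (2024), 3821–3858.

[22] Vavasis, S. A. and Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming*, Vol. 74 (1996), 79–120.

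[23] Wang, T. and Pang, J.-S.: Global error bounds for convex quadratic inequality systems, *Optimization*, Vol. 31 (1994), 1–12.

[24] Zheng, X. Y. and Yang, X. Q.: Weak sharp minima for piecewise linear multiobjective optimization in normed spaces, *Nonlinear Analysis*, Vol. 68 (2008), 3771–3779.
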